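# Minimax Optimization with Few Degenerate Directions: Polylogarithmic Complexity Without Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-free linear rates for convex-concave minimax problems rest on primal or dual strong convexity, or on an error bound. One flat direction can destroy these properties. We show that $k$ flat directions cost only a factor polynomial in $k$ and $\log(1/\epsilon)$, even when they are unknown and change from point to point. If they lie in a fixed subspace, the Adaptive Subspace Cutting method (ASC) loses a factor $\tilde O(k)$, which is optimal up to logarithms among linear-span methods. Our main result concerns moving directions. The Look-Ahead Galerkin method (LAG) solves any maximal monotone inclusion whose convex sets of approximate solutions are nearly $k$-dimensional, in $O((k+1)\log(1/\epsilon))$ outer iterations. In particular, if the Hessian of an $L$-smooth convex-concave function has at most $k$ singular values below $\sigma$ at each point, then $\tilde O((k+1)^2L/\sigma)$ gradient evaluations suffice in any dimension.

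**Index Terms.** Minimax optimization, monotone inclusions, degenerate problems, oracle complexity.

## I. Introduction

**Table I.** Oracle complexities for (P1).

| Method | Degenerate directions | Oracle complexity |
|---|---|---|
| [5] ($f_2=g_2=0$, scalar curvature bounds) | none | $O(\chi\log(1/\epsilon))$ |
| **ASC** | $k$, unknown, fixed | $O((k+1)\chi\Lambda^3)$ |
| **LAG** | $k$, unknown, varying with the point | $O((k+1)^2\chi\Lambda^6)$ |
| **Lower bound** (linear-span methods) | $k$, unknown, fixed | $\Omega(k\chi\log(1/\epsilon))$ |

*Here $\chi=1+\sqrt{L_x/\alpha}+\sqrt{L_y/\beta}+\|B\|/\sqrt{\alpha\beta}$. A primal or dual direction is degenerate if its curvature is below $\alpha$ or $\beta$, respectively. The factor $\Lambda$ is logarithmic. See Section IV.*

We study the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ \mathcal L(x,y)=f_1(x)+f_2(x)+y^\top Bx-g_1(y)-g_2(y),\tag{P1}$$

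in which all four functions are convex, $f_1$ and $g_1$ are smooth, and $f_2$ and $g_2$ are accessed through their proximal operators. Our main theorems also cover nonbilinear couplings and general monotone inclusions.

A standard instance is regularized risk minimization, $\min_x f_1(x)+\ell(Xx)$, where $B=X$ and $g_2=\ell^*$. For a general nonsmooth loss, the known linear rates require $X$ to have full row rank. One repeated sample violates this requirement, and one nearly repeated sample makes the guarantee arbitrarily weak. In both cases only one dual direction is affected.

Complexity bounds that are polylogarithmic in $1/\epsilon$ and independent of the total dimension are known in the following situations:

1. There is curvature in every direction. It may come from strong convexity and concavity [2], [3], or from a full-rank coupling [4]–[6]. Li and Li [1] showed that, for strongly convex $f_1$, strong convexity of the dual function is enough. This holds when $f_2=0$, $g_1-\frac12y^\top Py$ is convex with $P\succeq0$, and $BB^\top+L_xP\succ0$.
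2. An error bound holds [7], [8].
3. One block of variables has small dimension, so that cutting planes can be run on it [9], [10].
4. The problem is a linear system with a few outlying eigenvalues [11].

In the third case the difficult directions are known coordinates. In the fourth they are fixed eigenvectors. For pure minimization there are also local near-linear rates under fourth-order growth [12], and global rates that exploit low-dimensional gradients [13] or a few smooth pieces together with quadratic growth [14]. To our knowledge, the following question has remained open:

*Can a nonlinear minimax problem be solved with dimension-free polylogarithmic complexity if its curvature fails in a few directions that are unknown and may move?*

**We answer this question affirmatively, with two contributions:**

1. We propose ASC for degenerate directions in a fixed subspace. In the setting of [1], it replaces the smallest eigenvalue of $BB^\top+L_xP$ by the $(k+1)$-th smallest, at the price of a factor $\tilde O(k+1)$. A factor of order $k$ is necessary for linear-span methods.
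2. We introduce a $k$-dimensional relaxation of the error bound and propose LAG, whose outer iterations converge linearly under it. The relaxation holds whenever each point has only a few degenerate directions. Nothing is assumed about how they vary, and no growth is required along them.

*Notations:* $|\cdot|$ is the Euclidean norm, $|u|_Q^2=u^\top Qu$, and $\|B\|$ is the spectral norm. Given $\alpha,\beta>0$, pairs $z=(x,y)$ carry the norm $\|z\|^2=\alpha|x|^2+\beta|y|^2$. All geometric notions for such pairs refer to this norm and its inner product. The ball of radius $r$ about the origin is $\mathbb B_r$. The projection onto a closed convex set $S$ is $\Pi_S$, and $\Pi_V^\perp=I-\Pi_V$ for a subspace $V$. The symbol $O$ hides only absolute constants, and $\tilde O$ also hides powers of $\Lambda$.

## II. Convergence of ASC for the Fixed-Subspace Case

**Assumption 1.** The functions $f_1$ and $g_1$ are convex and, respectively, $L_x$-smooth and $L_y$-smooth. The functions $f_2$ and $g_2$ are proper, closed and convex. There is a saddle point $z^*$ with $\|z^*\|\le R$, where $R$ is known.

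For $z=(x,y)$, let $J(z)$ be the saddle point of

$$(u,v)\mapsto\mathcal L(u,v)+\tfrac\alpha2|u-x|^2-\tfrac\beta2|v-y|^2,$$

and let $F(z)=z-J(z)$. Then $F(z^*)=0$, and $F$ is firmly nonexpansive [15]:

$$\langle F(z)-F(z'),z-z'\rangle\ge\|F(z)-F(z')\|^2.\tag{1}$$

We fix $0<\epsilon\le R$ and call $z$ an *$\epsilon$-solution* if $\|F(z)\|\le\epsilon$. Such a point is within $\epsilon$ of $J(z)$, whose KKT residual is at most $\epsilon$ in the dual norm.

Sections II and III use only (1) and the existence of a zero $z^*\in\mathbb B_R$. Their results therefore hold for $F=I-(I+T)^{-1}$, where $T$ is any maximal monotone operator on a Euclidean space with a zero in $\mathbb B_R$. In these two sections, $\Lambda=\log\frac{(k+2)R}{\mu\epsilon}$.

**Assumption 2.** There are $\mu\in(0,1]$ and a subspace $U$ of dimension at most $k$ such that, for all $z,z'$,

$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\operatorname{dist}^2(z-z',U).$$

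ASC runs the center-of-gravity method on a subspace $V$ and a fixed-point iteration on $V^\perp$. When the latter fails to contract, its last step is added to $V$. This way of detecting slow directions comes from the recursive projection method [16].

**Algorithm 1: Adaptive Subspace Cutting Method (ASC)**

*Input:* $R,\epsilon,\mu$. Set $\delta=2^{-12}\mu\epsilon^2/R$, and let $\hat F$ evaluate $F$ with error at most $\mu\delta/16$. Start with $V=K=\{0\}$.

1. Let $\xi$ be the centroid of $K\subseteq V$. Set $z=\xi$ and $d=\Pi_V^\perp\hat F(z)$.
2. While $\|d\|>\delta$:
   - Set $z\leftarrow z-d$ and $d'=\Pi_V^\perp\hat F(z)$.
   - If $\|d'\|\le(1-\mu/8)\|d\|$, set $d\leftarrow d'$.
   - Otherwise set $V\leftarrow V+\mathbb Rd$ and $K\leftarrow(K+\mathbb Rd)\cap\mathbb B_{2R}$, and go to Step 1.
3. Set $a=\Pi_V\hat F(z)$. If $\|a\|\le\epsilon/2$, return $z$.
4. Set $K\leftarrow\{\zeta\in K:\langle a,\zeta-\xi\rangle\le0\}$, and go to Step 1.

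**Theorem 1.** Under Assumption 2, ASC returns an $\epsilon$-solution after $O((k+1)\Lambda)$ executions of Step 1 and $O((k+1)\mu^{-1}\Lambda^2)$ evaluations of $\hat F$. All query points have norm $O(R/\mu)$.

*Proof.* See Appendix A.

## III. Convergence of LAG for the Moving-Subspace Case

The analysis of ASC charges every added direction to the single subspace $U$. We now remove that subspace from the hypothesis.

**Assumption 3.** There are an integer $k\ge0$ and $\mu\in(0,1]$ with the following property. For every $r>0$, each compact convex set $S\subseteq\mathbb B_{3R}$ on which $\|F\|\le\mu r$ lies within distance $r$ of some affine subspace of dimension at most $k$.

The affine subspace may depend on $S$ and $r$. The usual error bound $\mu\|z-z^*\|\le\|F(z)\|$ gives Assumption 3 with $k=0$. The next lemma gives a pointwise sufficient condition. Note that $F$ is differentiable almost everywhere, since it is Lipschitz.

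**Lemma 1.** Let $\gamma\in(0,1]$. Suppose that, for almost every $z$, the symmetric part of $DF(z)$ has at most $k$ eigenvalues below $\gamma$. Then Assumption 3 holds with dimension $2k$ and $\mu=\gamma/(9\sqrt{k+1})$.

*Proof.* See Appendix B.

A natural way to use Assumption 3 is a Galerkin scheme. Given $V$, find a point at some distance $w$ from $V$ whose residual is much smaller than $w$, and add it to $V$. If the convex hull of these points consisted of approximate solutions, it would be nearly $k$-dimensional. This would limit the number of steps with large $w$.

The difficulty is the convex hull. In minimization, sublevel sets control it, but a monotone operator has no objective function. If two points at distance $R$ have residual $\delta$, then (1) bounds the residual at their midpoint only by $O(\sqrt{\delta R})$.

LAG therefore tests each candidate before accepting it. It tries to write the negative of the candidate's residual as a nearly convex combination of residuals at points within $3w$ of $V$. If this succeeds, monotonicity controls the interaction of the candidate with every point accepted *later*. If it fails, the test produces a candidate more than three times as far from $V$, which can happen only logarithmically often.

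To keep the iterates bounded, define $G(z)=\frac12\big(F(z)+z-\Pi_{\mathbb B_{2R}}z\big)$. Set

$$\eta=2^{-16}\mu^2,\qquad\delta=\frac{\eta\epsilon^2}{24R},\qquad M=\Big\lceil\log_2\frac{9R}\epsilon\Big\rceil.\tag{2}$$

For $e\in V^\perp$, let $\mathrm{Solve}(V,e)$ return any $z$ such that

$$\|A(z)\|\le\delta,\qquad\text{where }A(z)=G(z)+\eta(\Pi_V^\perp z-e).\tag{3}$$

**Algorithm 2: Look-Ahead Galerkin Method (LAG)**

*Input:* $R,\epsilon,\mu$. Use the parameters (2), and start with $V=\{0\}$.

1. Set $z=\mathrm{Solve}(V,0)$ and $p=-\eta\Pi_V^\perp z$. If $\|\Pi_V^\perp z\|\le\epsilon$, return $z$.
2. Set $w=\|\Pi_V^\perp z\|$ and $e_1=-2p/\eta$.
3. For $l=1,\dots,M$:
   - Set $z_l=\mathrm{Solve}(V,e_l)$, $d_l=\Pi_V^\perp z_l$ and $p_l=\eta(e_l-d_l)$.
   - If $\|d_l\|>3w$, set $(z,p)\leftarrow(z_l,p_l)$ and go to Step 2.
   - Otherwise set $e_{l+1}=2d_l$.
4. Accept $z$: set $V\leftarrow V+\mathbb Rz$, and go to Step 1.

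**Theorem 2.** Under Assumption 3, LAG is well defined and returns an $\epsilon$-solution after accepting at most

$$6(k+1)\Big\lceil\log_2\frac{12R}{\epsilon}\Big\rceil$$

points. Each outer iteration calls Solve $O(\Lambda^2)$ times.

*Proof.* See Appendix C.

It remains to bound the inner complexity. The operator $A$ can be degenerate only along the known subspace $V$, whose dimension is controlled by Theorem 2.

**Theorem 3.** Under Assumption 3, Solve can be implemented so that LAG uses

$$O\big((k+1)^2\Lambda^5+(k+1)\mu^{-2}\Lambda^4\big)$$

evaluations of $F$ in total. Each evaluation may have error $\delta^2/(256R)$, and all query points have norm $O(R\sqrt{(k+1)\Lambda})$.

*Proof.* See Appendix D.

**Remark 1.** Averaging points of a monotone graph is the idea behind the transportation formula of [17]. Our count of accepted points combines a determinant comparison of the kind used for greedy reduced bases [18] with the optimal-design argument of [19]. The new ingredient is the look-ahead test, which makes these tools applicable without an objective function.

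## IV. Oracle Complexities of ASC and LAG

One oracle call evaluates $\nabla f_1$, $\nabla g_1$, the two proximal operators, and one product with each of $B$ and $B^\top$. Other arithmetic is not counted.

Let $f=f_1+f_2$ and $g=g_1+g_2$. We call positive semidefinite matrices $(Q,C)$ a *curvature pair* for $f$ if

$$\langle a'-a,u'-u\rangle\ge\max\{|u'-u|_Q^2,\ |a'-a|_C^2\}\tag{4}$$

whenever $a\in\partial f(u)$ and $a'\in\partial f(u')$. Thus $Q$ measures strong convexity and $C$ measures smoothness. We call $(Q,C)$ a *local curvature pair at $(u,a)$* if (4) holds up to $o(|u'-u|^2+|a'-a|^2)$ as $(u',a')\to(u,a)$ in the graph of $\partial f$.

Given pairs $(Q,C_x)$ for $f$ and $(P,C_y)$ for $g$, set

$$M_x=Q+B^\top C_yB,\qquad M_y=P+BC_xB^\top.$$

We say that these pairs have *defect at most $k$* if $C_x\preceq I/\alpha$, $C_y\preceq I/\beta$, and

$$\#\{\text{eigenvalues of }M_x\text{ below }\alpha\}+\#\{\text{eigenvalues of }M_y\text{ below }\beta\}\le k.$$

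**Theorem 4.** Let $\chi$ be as in Table I, and let $\Lambda=\log((k+2)\chi R/\epsilon)$.

1. Suppose that Assumption 1 holds and that $f,g$ have curvature pairs of defect at most $k$. Then ASC finds an $\epsilon$-solution with $O((k+1)\chi\Lambda^3)$ oracle calls.
2. Suppose that Assumption 1 holds and that, for all $a\in\partial f(u)$ and $b\in\partial g(v)$, there are local curvature pairs at $(u,a)$ and $(v,b)$ of defect at most $k$. Then LAG finds an $\epsilon$-solution with $O((k+1)^2\chi\Lambda^6)$ oracle calls.
3. Let $T:\mathbb R^n\to\mathbb R^n$ be monotone, $C^1$ and $L$-Lipschitz, with a zero of Euclidean norm at most $R$. Suppose that every $DT(z)$ has at most $k$ singular values below $\sigma\in(0,L]$, and put $\chi=L/\sigma$. Then LAG finds $z$ with $|T(z)|\le2L\epsilon$ using $O((k+1)^2\chi\Lambda^6)$ evaluations of $T$.

*Proof.* See Appendix E.

Part 3 applies to $T=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ for any $L$-smooth $C^2$ convex-concave function $\mathcal L$. In that case $DT$ and $\nabla^2\mathcal L$ have the same singular values.

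**Remark 2.** Let $f_1$ be $\mu_x$-strongly convex, let $g_1-\frac12y^\top Py$ be convex with $P\succeq0$, and let $g_2$ be arbitrary. Take $\alpha=\mu_x$, $Q=\mu_xI$ and $C_y=0$. The following choices of $C_x$ are verified in Appendix E.

- If $f_2=0$, take $C_x=I/L_x$. Part 1 applies with $L_x\beta$ equal to the $(k+1)$-th smallest eigenvalue of $BB^\top+L_xP$, provided it is positive. The matrix condition of [1] is the case $k=0$.
- If $f_2(x)=h(Ex)$, where $E$ has $r$ rows, take $C_x=\Pi_{\ker E}/L_x$. This raises the defect by at most $r$.
- Suppose $f_2=\max_{0\le i\le r}c_i$, where each $c_i$ is convex and each $f_1+c_i$ is $L$-smooth. Let $S(u)=\operatorname{span}_i\{\nabla c_i(u)-\nabla c_0(u)\}$. Then $C_x=\Pi^\perp_{S(u)}/(2L)$ gives a local pair that moves with $u$. Its defect is at most $r$ plus the number of eigenvalues of $P+BB^\top/(2L)$ below $\beta$.

We next show that $k$ must multiply $\chi$. A *linear-span method* starts at the origin. It forms its primal and dual queries, and its output, as linear combinations of the primal and dual vectors returned so far. The proof follows the classical polynomial approach of [11], [20].

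**Theorem 5.** Let $k\ge1$, $\alpha=1$, $0<\beta\le1/16$ and $0<\epsilon/R\le(\beta/k)^5$. There is an instance satisfying the hypotheses of Theorem 4(1), with $\chi=2+\beta^{-1/2}$, on which no linear-span method finds an $\epsilon$-solution with at most

$$N=\Big\lfloor\frac{k}{20\sqrt\beta}\log\frac R\epsilon\Big\rfloor$$

products with $B$ or $B^\top$.

*Proof.* See Appendix F.

## V. Discussions

The results lead to the following observations.

1. Dual strong convexity is not needed for dimension-free polylogarithmic complexity. Kovalev and Borodich [5] prove that positive primal and dual moduli are necessary for linear convergence over classes described by extreme curvatures and singular values. There is no conflict, because those classes place no limit on the number of degenerate directions.
2. No error bound of any Hölder order is needed. For example, take $f=\frac12x^2$, $B=0$, and a smooth convex $g$ on $\mathbb R$ that equals $e^{-1/y^2}$ near zero. With $\alpha=1$, this problem has defect one.
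3. Given $\mu$, neither method needs to know $k$ or the degenerate directions. Raising $\alpha$ or $\beta$ lowers $\chi$ but may raise the defect, so the bounds can use the whole lower spectrum of $M_x$ and $M_y$.
4. Among linear-span methods, the dependence on $k\chi$ in Theorem 4(1) cannot be improved beyond logarithms. For moving directions, a factor $k$ separates the upper and lower bounds.

**Remark 3.** The convergence is linear in outer iterations only. The oracle bounds contain higher powers of $\log(1/\epsilon)$, and we do not know whether $\mathrm{poly}(k)\,\chi\log(1/\epsilon)$ calls suffice. The constants have not been optimized. As in [10], exact centroids are treated as free, so the results bound oracle calls and not running time.

## Appendix A. Proof of Theorem 1

We use Grünbaum's inequality in the following form. Volume in a zero-dimensional space means counting measure.

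**Lemma 2** ([21]). For a log-concave probability density, a half-space whose boundary passes through the centroid has probability between $1/e$ and $1-1/e$.

*The dimension of $V$.* Consider a step from $z$ to $z-d$, and let $h=\Pi_V^\perp(F(z)-F(z-d))$. Since $d\in V^\perp$, (1) and Assumption 2 show that $\langle h,d\rangle$ is at least both $\|h\|^2$ and $\mu\operatorname{dist}^2(d,U)$. Hence

$$\|d-h\|^2\le\|d\|^2-\mu\operatorname{dist}^2(d,U).$$

Also $\|d'\|\le\|d-h\|+\mu\delta/8$ and $\|d\|>\delta$. If $\operatorname{dist}^2(d,U)\ge\|d\|^2/2$, it follows that $\|d'\|\le(1-\mu/8)\|d\|$.

Every added direction therefore satisfies $\|\Pi_Ud\|^2>\|d\|^2/2$. These directions are mutually orthogonal and $\operatorname{tr}\Pi_U\le k$, so $\dim V\le2k$.

*The inner loop.* Initially $\|d\|\le\|\xi-z^*\|+\delta\le4R$. Each execution of Step 2 thus takes $O(\mu^{-1}\Lambda)$ steps and moves by at most $32R/\mu$. In particular, $\|z-z^*\|\le35R/\mu$ throughout.

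*The cuts.* In Step 3 we have $\|F(z)-a\|\le2\delta$, so a returned point is an $\epsilon$-solution. If $\|a\|>\epsilon/2$, then $\|F(z)\|\ge\|a\|/2$. Since $z-\xi\perp V$, (1) gives

$$\langle a,\xi-z^*\rangle=\langle a,z-z^*\rangle\ge\frac{\|a\|^2}4-\frac{70\delta R}\mu\ge\frac{\|a\|^2}8\ge\frac{\epsilon\|a\|}{16}.$$

Consequently $K$ always contains the ball in $V$ of radius $\epsilon/16$ about $\Pi_Vz^*$. Enlarging $V$ preserves this property and multiplies the volume of $K$ by at most $4R$.

No cut occurs while $V=\{0\}$. After $N$ cuts, with $m=\dim V\ge1$, Lemma 2 yields

$$\big(\epsilon/(8\sqrt m)\big)^m\le\operatorname{vol}K\le(4R)^m(1-1/e)^N.$$

Hence $N=O(k\Lambda)$. Step 1 is executed at most $N+2k+1$ times, which completes the proof. ∎

## Appendix B. Proof of Lemma 1

Let $S$ be compact and convex, with $\|F\|\le\tau$ on $S$. Set $d=2k+1$. We may assume $\dim S\ge d$.

Choose a $d$-dimensional simplex $\Sigma\subseteq S$ of maximal volume, and let $h$ be its smallest altitude. By maximality, every point of $S$ is within $h$ of the affine hull of the corresponding facet, which has dimension $2k$. It remains to bound $h$.

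Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $\Sigma$, and let $W$ be its direction space. Their gradients in $W$ satisfy $\sum_i\nabla\lambda_i=0$ and $\|\nabla\lambda_i\|\le1/h$.

Let $Z$ have density $\rho\propto\prod_i\lambda_i^2$ on $\Sigma$, and put $c=(3d+2)(3d+1)$. The moments of the Dirichlet$(3,\dots,3)$ distribution are $\mathbb E\lambda_i^{-2}=c/2$ and $\mathbb E(\lambda_i\lambda_j)^{-1}=c/4$ for $i\ne j$. Since $\nabla\log\rho=2\sum_i\nabla\lambda_i/\lambda_i$,

$$\mathbb E\|\nabla\log\rho(Z)\|^2=c\sum_i\|\nabla\lambda_i\|^2+c\Big\|\sum_i\nabla\lambda_i\Big\|^2\le\frac{9(d+1)^3}{h^2}.$$

By Fubini's theorem, for almost every shift $s$ the eigenvalue hypothesis holds at $Z+s$ almost surely. The symmetric part of $DF$ is positive semidefinite, so its trace over $W$ is then at least $\gamma(d-k)=\gamma(d+1)/2$. The density $\rho$ vanishes on the boundary of $\Sigma$, and integration by parts gives

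$$\frac{\gamma(d+1)}2\le-\mathbb E\langle F(Z+s),\nabla\log\rho(Z)\rangle\le(\tau+\|s\|)\frac{3(d+1)^{3/2}}h.$$

Letting $s\to0$, we obtain $h\le6\sqrt{2k+2}\,\tau/\gamma\le9\sqrt{k+1}\,\tau/\gamma$. ∎

## Appendix C. Proof of Theorem 2

The map $G$ is the average of two firmly nonexpansive maps. It therefore satisfies (1), and $G(z^*)=0$.

**Lemma 3.** We have $\|F(z)\|\le8\|G(z)\|$ for all $z$. If $e\in V^\perp$ and $\|e\|\le18R$, then $A$ has a zero, and every point satisfying (3) lies in $\mathbb B_{3R}$.

*Proof.* Let $n=z-\Pi_{\mathbb B_{2R}}z$. If $n\ne0$, then $\|z\|>2R$, and monotonicity of $F$ gives

$$2\|G(z)\|(\|z\|+R)\ge\langle n,z-z^*\rangle\ge\|n\|(\|z\|-R).$$

Thus $\|n\|\le6\|G(z)\|$ in all cases. This proves the first claim, and it also gives $\|z\|\le2R+6\|G(z)\|$.

With $d=\Pi_V^\perp z$, we have $\langle e-d,d-\Pi_V^\perp z^*\rangle\le\frac14\|e-\Pi_V^\perp z^*\|^2\le91R^2$. Hence

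$$\langle A(z),z-z^*\rangle\ge\|G(z)\|^2-91\eta R^2.$$

Suppose $\|z\|>3R$. Then $\|G(z)\|>R/6$, so the right side is at least $\|G(z)\|^2/2$, and $\|z-z^*\|\le24\|G(z)\|$. It follows that $\|A(z)\|>R/288>\delta$. The same inequality shows that $A$ points outward on large spheres about $z^*$, so it has a zero by Brouwer's theorem. ∎

We claim that every candidate satisfies

$$\|z\|\le3R,\qquad w>\epsilon,\qquad p\in V^\perp,\qquad\|p\|\le3\eta w,\qquad\|G(z)-p\|\le\delta.\tag{5}$$

This holds after Step 1. Given (5), every $e_l$ in the test has norm at most $6w\le18R$, so Lemma 3 applies to each call. If $z_l$ replaces the candidate, then $\|e_l\|\le6w<2\|d_l\|$, and so $\|p_l\|\le3\eta\|d_l\|$. This proves (5) by induction.

Each replacement more than triples $w$, which stays in $(\epsilon,3R]$. An outer iteration therefore makes $O(\Lambda^2)$ calls. A returned point has $\|G(z)\|\le\eta\epsilon+\delta$, and is an $\epsilon$-solution by Lemma 3.

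Let $z^1,\dots,z^m$ be the points accepted up to any given time. Write $V_t=\operatorname{span}\{z^1,\dots,z^{t-1}\}$ and $w_t=\operatorname{dist}(z^t,V_t)$.

**Lemma 4.** If $w_t\le\omega$ and $w_s\le\omega$, then $\langle G(z^t)-G(z^s),z^t-z^s\rangle\le29\eta\omega^2$.

*Proof.* Assume $t<s$. Let $p$ and $q$ be the vectors associated with $z^t$ and $z^s$ in (5). Let $z_l,d_l,e_l,p_l$ come from the test that $z^t$ passed. Since $e_1=-2p/\eta$ and $e_{l+1}=2d_l$, telescoping gives

$$-p=\sum_{l=1}^M2^{-l}p_l+\eta2^{-M}d_M.\tag{6}$$

The vectors $p$ and $p_l$ are orthogonal to $V_t$. The vector $q$ is orthogonal to $V_s$, which contains $V_t$ and $z^t$. Therefore

$$\langle p,z^t\rangle\le3\eta\omega^2,\qquad\langle q,z^s\rangle\le3\eta\omega^2,\qquad\langle q,z^t\rangle=0,$$

$$|\langle q,z_l\rangle|=|\langle q,d_l\rangle|\le9\eta\omega^2,\qquad\langle p_l,z_l\rangle=\eta\langle e_l-d_l,d_l\rangle\le\tfrac\eta4\|e_l\|^2\le9\eta\omega^2.$$

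Monotonicity of $G$ gives $\langle p_l-q,z_l-z^s\rangle\ge-12\delta R$. Thus

$$\langle p_l,z^s\rangle\le\langle p_l,z_l\rangle-\langle q,z_l\rangle+\langle q,z^s\rangle+12\delta R\le21\eta\omega^2+12\delta R.$$

By (2), we have $2^{-M}\|d_M\|\|z^s\|\le\epsilon\omega\le\omega^2$. Hence (6) yields $-\langle p,z^s\rangle\le22\eta\omega^2+12\delta R$, and so

$$\langle p-q,z^t-z^s\rangle\le28\eta\omega^2+12\delta R.$$

Replacing $p,q$ by $G(z^t),G(z^s)$ adds at most $12\delta R$. Finally, $24\delta R=\eta\epsilon^2\le\eta\omega^2$. ∎

**Lemma 5.** For each $\omega>0$, the points $\{z^t:w_t\le\omega\}$ lie within $\omega/8$ of a linear subspace of dimension at most $k+1$.

*Proof.* Let $z=\sum_t\lambda_tz^t$ be a convex combination of these points. By (1) and Lemma 4,

$$\begin{aligned}\sum_t\lambda_t\|G(z^t)-G(z)\|^2&\le\sum_t\lambda_t\langle G(z^t)-G(z),z^t-z\rangle\\&=\tfrac12\sum_{t,s}\lambda_t\lambda_s\langle G(z^t)-G(z^s),z^t-z^s\rangle\le15\eta\omega^2.\end{aligned}$$

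By (5), $\|G(z^t)\|\le4\eta\omega$. Hence $\|G(z)\|\le(\sqrt{15\eta}+4\eta)\omega\le4\sqrt\eta\,\omega=\mu\omega/64$. Lemma 3 now gives $\|F\|\le\mu\omega/8$ on the convex hull. Apply Assumption 3 and take the linear span of the resulting affine subspace. ∎

*Counting the accepted points.* Put $n=\lceil\log_2(12R/\epsilon)\rceil$, $\omega_j=2^j\epsilon$, $I_j=\{t:w_t\le\omega_j\}$ and $b_{t,j}=4z^t/\omega_j$. We construct matrices $I=H_n\preceq H_{n-1}\preceq\dots\preceq H_0$ such that

$$\langle b_{t,j},H_j^{-1}b_{t,j}\rangle\le1\quad(t\in I_j),\qquad\log\det H_j\le8(k+1)(n-j).\tag{7}$$

Here we use orthonormal coordinates. For $j=n$, (7) follows from $\|z^t\|\le3R$.

Suppose $H_{j+1}$ is given. If $I_j$ is empty, set $H_j=H_{j+1}$. Otherwise consider the matrices

$$D=\sum_{t\in I_j}\lambda_tb_{t,j}b_{t,j}^\top,\qquad\lambda_t\ge0,\qquad\sum_t\lambda_t=2(k+1).$$

Choose one that maximizes $\log\det(H_{j+1}+D)$, and set $H_j=H_{j+1}+D$.

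By Lemma 5, each $b_{t,j}$ with $t\in I_j$ is within $1/2$ of a common subspace of dimension at most $k+1$. The eigenvalues of $D$ beyond its largest $k+1$ therefore sum to at most $(k+1)/2$. First-order optimality of the weights and $H_j\succeq I+D$ give

$$2(k+1)\max_{t\in I_j}\langle b_{t,j},H_j^{-1}b_{t,j}\rangle=\operatorname{tr}(H_j^{-1}D)\le\operatorname{tr}\big((I+D)^{-1}D\big)\le\tfrac32(k+1).$$

Moreover, $I_j\subseteq I_{j+1}$ and $b_{t,j}=2b_{t,j+1}$, so

$$\log\det H_j-\log\det H_{j+1}\le\operatorname{tr}(H_{j+1}^{-1}D)\le8(k+1).$$

This proves (7).

For each $t$, choose $j$ with $w_t\le\omega_j<2w_t$. Then (7) and $H_0\succeq H_j$ give $\langle z^t,H_0^{-1}z^t\rangle\le w_t^2/4$. Let $Z$ have columns $z^1,\dots,z^m$, so that $\det(Z^\top Z)=\prod_tw_t^2$. Eigenvalue interlacing with $H_0\succeq I$, followed by Hadamard's inequality, gives

$$\frac{\prod_tw_t^2}{\det H_0}\le\det(Z^\top H_0^{-1}Z)\le4^{-m}\prod_tw_t^2.$$

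Thus $m\le8(k+1)n/\log4\le6(k+1)n$. ∎

## Appendix D. Proof of Theorem 3

We use two facts about a centered Gaussian vector $h$ with covariance $s^2I$.

- The probability of an intersection of symmetric slabs is at least the product of their probabilities [22].
- If $S=-S$, then $\mathbb P(h\in v+S)\ge\exp(-\|v\|^2/(2s^2))\,\mathbb P(h\in S)$. This follows by averaging the density at $v+h$ and $v-h$.

Fix a call $\mathrm{Solve}(V,e)$, and let $m=\dim V$. By Lemma 3, $A$ has a zero $z^\circ\in\mathbb B_{3R}$. Applying (1) to $G$ gives

$$\begin{aligned}\langle A(z),z-z^\circ\rangle&\ge\|G(z)-G(z^\circ)\|^2+\eta\|\Pi_V^\perp(z-z^\circ)\|^2\\&\ge\tfrac12\|A(z)\|^2+\tfrac{3\eta}4\|\Pi_V^\perp(z-z^\circ)\|^2.\end{aligned}\tag{8}$$

*One query.* A query at $z$ gives a vector $a$ with $\|a-A(z)\|\le\delta_1:=\delta^2/(256R)$. If $\|a\|\le\delta/2$, we return $z$. Otherwise define the concave function

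$$q(\zeta)=\langle a,z-\zeta\rangle-\tfrac14\|a\|^2-\tfrac\eta2\|\Pi_V^\perp(z-\zeta)\|^2.$$

Let $r_0=\delta/32$ and $Y_0=z^\circ+(V\cap\mathbb B_{r_0})$. We claim that $q\ge0$ on $Y_0$ whenever $\|\Pi_Vz\|\le4R$. Indeed,

$$\delta_1\|z-z^\circ\|\le7R\delta_1+\delta_1^2/\eta+\tfrac\eta4\|\Pi_V^\perp(z-z^\circ)\|^2,$$

and $\delta_1\le\eta R$. For $\zeta\in Y_0$, (8) therefore gives

$$q(\zeta)\ge\tfrac14\|a\|^2-(\delta_1+r_0)\|a\|-8R\delta_1\ge0.$$

*One stage.* We maintain a compact convex set $K\subseteq V\cap\mathbb B_{4R}$ containing $\Pi_VY_0$. We also maintain $c\in V^\perp$ and $\rho>0$ with $\|\Pi_V^\perp z^\circ-c\|\le\rho$. Initially $K=V\cap\mathbb B_{4R}$, $c=0$ and $\rho=3R$. Set

$$s=\sqrt\eta\,\rho/24,\qquad N=4(m+1)+\lceil700/\eta\rceil.$$

Let $\pi$ be the product of the uniform distribution on $K$ and the Gaussian distribution $\mathcal N(c,s^2I)$ on $V^\perp$. For $i=1,\dots,N$, query the centroid $z_i$ of $\pi$ restricted to the previous half-spaces. Unless the query returns a point, it defines $a_i$, $q_i$ and the half-space $\{\zeta:\langle a_i,\zeta-z_i\rangle\le0\}$.

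If no point is returned, let

$$Y=\{\zeta:\Pi_V\zeta\in K,\ \|\Pi_V^\perp\zeta-c\|\le\rho,\ q_i(\zeta)\ge0\text{ for all }i\}\supseteq Y_0,$$

and replace $K$ by $\Pi_VY$. If $\rho>\delta$ and $\operatorname{diam}\Pi_V^\perp Y\le\rho/2$, also replace $c$ by a point of $\Pi_V^\perp Y$ and halve $\rho$. The invariants are preserved, and there are at most $\lceil\log_2(3R/\delta)\rceil$ halving stages.

*The other stages reduce volume.* In a stage that does not halve $\rho$, there is $\bar\zeta\in Y$ such that

$$\langle a_i,z_i-\zeta\rangle\ge3s\|a_i\|\quad\text{for all }i\text{ and all }\zeta\in\tfrac12(Y+\bar\zeta).\tag{9}$$

If $\rho\le\delta$, any $\bar\zeta\in Y$ works, since $\|a_i\|/4\ge\delta/8\ge3s$. Otherwise let $\bar\zeta$ be the midpoint of two points of $Y$ whose $V^\perp$ components are more than $\rho/2$ apart. Then $q_i(\bar\zeta)\ge\eta\rho^2/32$. By concavity, the left side of (9) is at least $\|a_i\|^2/4+\eta\rho^2/64\ge3s\|a_i\|$.

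Let $S=\{h\in V^\perp:|\langle a_i,h\rangle|\le3s\|a_i\|\text{ for all }i\}$. By (9), the set $\frac12(Y+\bar\zeta)+S$ lies in all $N$ half-spaces. Each slab defining $S$ has centered Gaussian probability at least $0.99$. The two Gaussian facts, Fubini's theorem and Lemma 2 give

$$2^{-m}\,\frac{\operatorname{vol}\Pi_VY}{\operatorname{vol}K}\,\exp(-288/\eta)\,0.99^N\le0.633^N.$$

By the choice of $N$, the volume ratio is at most $2^{-m-2}$. Since $K$ always contains a ball in $V$ of radius $r_0$, there are at most $\log_2(4R/r_0)$ such stages.

*Totals.* Solve therefore returns after $O((m+\mu^{-2})\Lambda)$ queries. By Theorem 2, $m=O((k+1)\Lambda)$, and there are $O((k+1)\Lambda^3)$ calls. This gives the stated count.

Finally, each restricted measure has mass at least $\exp(-N)$ by Lemma 2. For $v\in V^\perp$, Jensen's inequality then gives $\langle v,z_i-c\rangle\le N+s^2\|v\|^2/2$. Hence $\|\Pi_V^\perp z_i-c\|\le s\sqrt{2N}$. Since $\|c\|\le6R$, all queries have norm $O(R\sqrt{m+1})$. ∎

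## Appendix E. Proof of Theorem 4

Write $J(z)=(u,v)$ and $F(z)=(F_x,F_y)$. The optimality conditions for $J(z)$ are

$$a:=\alpha F_x-B^\top v\in\partial f(u),\qquad b:=\beta F_y+Bu\in\partial g(v).$$

Let $\Delta$ denote the difference of a quantity at two points. The coupling terms cancel, so

$$\langle\Delta F,\Delta J\rangle=\langle\Delta a,\Delta u\rangle+\langle\Delta b,\Delta v\rangle.$$

From (4) and $C_x\preceq I/\alpha$,

$$|B^\top\Delta v|_{C_x}^2\le2\langle\Delta a,\Delta u\rangle+2\alpha|\Delta F_x|^2.$$

The analogous bound holds for $|B\Delta u|_{C_y}^2$.

Let $U$ be spanned by the primal eigenvectors of $M_x$ with eigenvalues below $\alpha$ and the dual eigenvectors of $M_y$ with eigenvalues below $\beta$. Then $\dim U\le k$. Using (4) again,

$$\operatorname{dist}^2(\Delta J,U)\le|\Delta u|_{M_x}^2+|\Delta v|_{M_y}^2\le3\langle\Delta F,\Delta J\rangle+2\|\Delta F\|^2.$$

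Since $\Delta z=\Delta J+\Delta F$, we conclude that

$$\operatorname{dist}^2(\Delta z,U)\le2\operatorname{dist}^2(\Delta J,U)+2\|\Delta F\|^2\le6\langle\Delta F,\Delta z\rangle.\tag{10}$$

*Part 1.* Inequality (10) is Assumption 2 with $\mu=1/6$. By Theorem 1, $O((k+1)\Lambda^2)$ evaluations of $F$ suffice.

*Part 2.* The differences $\Delta u,\Delta v,\Delta a,\Delta b$ are bounded by a fixed multiple of $\|\Delta z\|$. With local pairs, (10) therefore holds around each $z$ up to $o(\|\Delta z\|^2)$, with $U$ depending on $z$. Lemma 1 applies with $\gamma=1/6$. By Theorem 3, $O((k+1)^2\Lambda^5)$ evaluations of $F$ suffice.

*Part 3.* Use the Euclidean norm, $J=(I+T/\sigma)^{-1}$ and $F=I-J$. For a vector $h$, put $h_1=DJ(z)h$ and $h_2=DF(z)h$. Then $h=h_1+h_2$ and $h_2=DT(J(z))h_1/\sigma$. On a subspace of codimension at most $k$ we have $|h_2|\ge|h_1|$, and there

$$\langle h_2,h\rangle=\tfrac12\big(|h|^2+|h_2|^2-|h_1|^2\big)\ge\tfrac12|h|^2.$$

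Lemma 1 applies with $\gamma=1/2$, and Theorem 3 again gives $O((k+1)^2\Lambda^5)$ evaluations. Also $|T(z)|\le(\sigma+L)|F(z)|$.

*The cost of an evaluation.* In parts 1 and 2, $J(z)$ solves a strongly-convex-strongly-concave instance of (P1). Its condition numbers are $1+L_x/\alpha$, $1+L_y/\beta$ and $\|B\|^2/(\alpha\beta)$. The lifted primal-dual method reduces the distance to this solution by a factor $\tau$ in $O(\chi\log(2\chi/\tau))$ calls; see [3] and [1, Table I]. In part 3, $J(z)$ solves a $1$-strongly monotone and $(1+\chi)$-Lipschitz equation, for which the same bound holds [23].

We start these solvers at $z$, whose distance to $J(z)$ is at most $\|z\|+R$. The accuracies and query norms in Theorems 1 and 3 then give a cost of $O(\chi\Lambda)$ per evaluation. This proves all three parts. ∎

*Verification of Remark 2.* In the first two cases, subgradients of $f_2$ are orthogonal to $\ker E$, where $E=0$ in the first case. Monotonicity of $\partial f_2$ and cocoercivity of $\nabla f_1$ give

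$$L_x\langle\Delta a,\Delta u\rangle\ge|\Delta\nabla f_1|^2\ge|\Pi_{\ker E}\Delta a|^2.$$

In the third case, $a'=\nabla\phi(u')$ for a convex combination $\phi$ of the functions $f_1+c_i$ that are active at $u'$. Thus

$$f(u)\ge\phi(u)\ge f(u')+\langle a',u-u'\rangle+\tfrac1{2L}|\nabla\phi(u)-a'|^2.$$

Add $f(u')\ge f(u)+\langle a,u'-u\rangle$ and use $\nabla\phi(u)-a\in S(u)$ to obtain (4). The defect bounds follow because a rank-$r$ change moves at most $r$ eigenvalues across a threshold. ∎

## Appendix F. Proof of Theorem 5

Let $\theta=(\epsilon/R)^{1/5}\le\beta/k$. Then $N\ge1$ and $4N\sqrt\beta\le k\log(1/\theta)$. Let

$$\mathcal T(\lambda)=T_N\Big(\frac{1+\beta-2\lambda}{1-\beta}\Big),$$

where $T_N$ is the Chebyshev polynomial of degree $N$.

Let $H$ be diagonal of order $n=k+N+1$. Its entries are $\lambda_j=\beta\theta j^2/k^2$ for $1\le j\le k$, together with the $N+1$ extremal points of $\mathcal T$ in $[\beta,1]$. Take

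$$B=H^{1/2},\qquad f_1=\tfrac12|x|^2,\qquad g_1=b^\top y,\qquad f_2=g_2=0.$$

Here $b=b_0(1,\dots,1)$, with $b_0>0$ chosen so that $\|z^*\|=R$. The pairs $(I,I)$ for $f$ and $(0,0)$ for $g$ have defect $k$.

After at most $N$ products, the primal output lies in $B^\top\operatorname{span}\{b,Hb,\dots,H^{N-1}b\}$. Hence $b-Bx=p(H)b$ for a polynomial $p$ with $\deg p\le N$ and $p(0)=1$. Let $\nu$ be the maximum of $|p|$ over the entries of $H$.

Interpolate $p$ at $\lambda_1,\dots,\lambda_k$. The Lagrange weights at zero have absolute values $2(k!)^2/((k-j)!(k+j)!)\le2$. By the remainder formula, for some $\zeta\in[0,\beta\theta]$,

$$1\le2k\nu+(\beta\theta)^k|p^{(k)}(\zeta)|/k!.\tag{11}$$

The Lagrange basis polynomials for the extremal points of $\mathcal T$ have all their roots in $[\beta,1]$. Their $k$-th derivatives at $\zeta$ thus alternate in sign, as do the values of $\mathcal T$ at these points. It follows that $|p^{(k)}(\zeta)|\le\nu|\mathcal T^{(k)}(\zeta)|$.

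All terms of the Taylor expansion of $\mathcal T(\zeta-\beta)$ about $\zeta$ are nonnegative, so

$$\beta^k|\mathcal T^{(k)}(\zeta)|/k!\le\mathcal T(-\beta)\le T_N(1+8\beta)\le\exp(4N\sqrt\beta)\le\theta^{-k}.$$

Inequality (11) now gives $\nu\ge1/(3k)$. Since $Bx-b=BF_x-\beta F_y$,

$$\|F(z)\|\ge|Bx-b|/2\ge b_0/(6k).$$

On the other hand, $x^*=B^{-1}b$ and $y^*=-H^{-1}b$, so $R\le b_0\sqrt{2n}\,k^2/(\beta\theta)$. Using $n\le3k/(\beta\theta)$, $\theta\le\beta/k$ and $\beta\le1/16$, we obtain

$$\frac{\|F(z)\|}R\ge\frac{(\beta\theta)^{3/2}}{6^{3/2}k^{7/2}}>\theta^5=\frac\epsilon R.$$

The output is therefore not an $\epsilon$-solution. ∎
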